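# Clique-Width under Adversarial Noise: A Bicriteria Approximation for Minimizing Disagreements

Claude

*Autonomous unpublished manuscript*

## Abstract

In correlation clustering, every pair among $n$ items is labeled as similar or different, and one looks for a partition that contradicts few labels. We study the same task for a much richer family of explanations, the graphs of bounded clique-width.

Suppose that changing OPT pairs would turn the input into a graph of clique-width at most $c$. For every fixed $c$, we give a randomized polynomial-time algorithm that finds a graph of clique-width less than $2^{3c+5}$ that disagrees with the input on $O(\log^{3/2} n)\cdot\mathrm{OPT}$ pairs. The hidden constant does not depend on $c$. The guarantee is bicriteria: the width grows, by about as much as in the noise-free algorithm of Oum and Seymour.

We also obtain a bound independent of $n$. If the optimal error rate is $\nu$, we achieve error rate $O(\nu\,(c+\log(1/\nu))^{3/2})$. The main algorithm extends to real-valued labels, and we give applications to partition problems and to random noise. All results require a label on every pair.

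## 1 Introduction

Imagine a classifier that has been run on every pair among $n$ documents and has reported whether the two are related. Some reports are wrong, and we do not know which. Bansal, Blum and Chawla [5] proposed to clean such data by finding a partition that disagrees with few reports, and they gave a constant factor approximation. A partition can say very little, however. It cannot express a survey related to two unrelated fields, a hierarchy of such surveys, or a chain of documents each related to the next.

All of these are graphs of bounded *clique-width*. Informally, such a graph can be split recursively so that each part has boundedly many kinds of vertices when seen from outside. The family includes clusterings, cographs, threshold graphs, distance-hereditary graphs, graphs of bounded treewidth, and their complements. Once a decomposition is known, many NP-hard problems can be solved on it by dynamic programming.

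Oum and Seymour [17] showed how to find such a decomposition. But clique-width is fragile: changing a vanishing fraction of the pairs can make it arbitrarily large. We ask whether the structure can still be found after an adversary has changed some pairs, at a cost comparable to the number of changes.

We show that it can, up to a polylogarithmic factor in cost and a bounded increase in width. Fix $c$, and let $\mathrm{OPT}=\nu n^2$ be the distance from the input graph to the graphs of clique-width at most $c$. In randomized polynomial time, we find a decomposed graph of clique-width less than $2^{3c+5}$ whose distance from the input is

$$O\Big(\min\{\log n,\ c+\log(1/\nu)\}^{3/2}\Big)\cdot \mathrm{OPT}$$

(Theorems 8 and 9). The same holds if OPT is the distance to the larger class of graphs of rank-width at most $c$. To our knowledge, no polylogarithmic approximation was known for either problem, even with an arbitrary bounded increase in width.

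**Relation to agnostic learning:** The authors of [5] viewed pairs as examples and clusterings as a hypothesis class, and they pointed out how few classes can be learned efficiently when no hypothesis fits perfectly. In their setting, where all pairs are given, our result covers every class of bounded clique-width with one algorithm. It turns error rate $\nu$ into $\nu\cdot\mathrm{polylog}(1/\nu)$, using a hypothesis from a larger class of bounded clique-width. The time remains polynomial however small $\nu$ is. By contrast, the additive scheme of [5] takes time exponential in the inverse of the error.

**Earlier work:** The factor for clusterings has been lowered many times, most recently to just below $4/3$ [4]. Constant factors are also known for fitting tree metrics and ultrametrics [10]. On the negative side, edge deletion and edge completion admit no $\mathrm{poly}(\mathrm{OPT})$ approximation for many classes with one forbidden induced subgraph, unless P = NP [7].

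The closest results concern treewidth. Bansal, Reichman and Umboh [6] gave a bicriteria $O(\log n\log\log n)$ approximation for deleting edges to reach bounded treewidth. Włodarczyk [19] obtained a constant factor for weighted vertex deletion, which also covers edge deletion. These algorithms rely on the fact that deletion never increases treewidth. Vertex deletion to rank-width one, which has a polylogarithmic approximation [2], enjoys the same monotonicity. Without noise, a fixed-parameter 2-approximation for clique-width has recently been announced [20]. For real matrices, Amsel et al. [3] fit nested low-rank blocks within a logarithmic factor when the tree is given.

Our problem has no such monotonicity. Repairing one cut can move the graph further from the class, so a direct recursion may multiply the error at every level. We avoid this by never recursing on a repaired graph. Each subproblem sees the outside through a few randomly chosen original vertices, weighted so that the expected noise stays the same. All repairs are made afterwards, in a second pass.

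Alternately shrinking a part and its boundary is a standard device from treewidth algorithms. The selection rule in Lemma 3 is adapted from Mahalanabis and Štefankovič [16], and balanced cuts come from Agarwal et al. [1].

## 2 Notation and Definitions

Let $V$ be a set of $n\ge 2$ vertices with positive integer weights $w(v)$, equal to 1 unless stated otherwise. A *labeling* is a symmetric real matrix indexed by $V$, with zero diagonal. Input labels are rational. A graph is a labeling with entries 1 (similar) and 0 (different). The disagreement between two labelings is

$$\mathrm{dist}(G,H)=\sum_{\{u,v\}}w(u)w(v)\,|G(u,v)-H(u,v)|.$$

We write $H[X,Y]$ for the submatrix with rows $X$ and columns $Y$.

**Definition 1** A cut $(X,Y)$ is *$k$-simple* for $H$ if $H[X,Y]$ has at most $k$ distinct rows and at most $k$ distinct columns. The labeling $H$ has *width* at most $k$ if there is a tree of maximum degree three, with leaf set $V$, each of whose edges splits $V$ into a $k$-simple cut.

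**Definition 2** An *$L$-hierarchy* is a labeling $H$ together with a rooted binary tree with leaf set $V$, such that $H[A,V\setminus A]$ has at most $L$ distinct rows whenever $A$ is the set of leaves below a node.

Width does not increase when vertices are deleted. A graph of clique-width at most $c$ has rank-width at most $c$ [17]. This means that it has a tree as in Definition 1 whose cuts have rank at most $c$ over $\mathbb F_2$, so its width is at most $2^c$. In the other direction, a graph with an $L$-hierarchy has module-width at most $L$, and hence clique-width at most $2L$ [18].

We fix $k\ge2$, compete with labelings of width $k$, and output $L$-hierarchies with $L=14k^3$. Taking $k=2^c$ gives the statements in the introduction. Let $G$ be the input, and let $H^*$ be a closest labeling of width at most $k$. From now on,

$$\mathrm{OPT}=\mathrm{dist}(G,H^*),\qquad \mathrm{err}(u,v)=|G(u,v)-H^*(u,v)|.$$

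Let $Y$ be a set with positive weights $\omega$, divided into classes. To *collapse* the classes is to choose one member of each, independently and with probability proportional to weight, and to map every class to its chosen member. The resulting map $\tau$ satisfies, for every fixed function $g$,

$$\mathbf E\sum_{y\in Y}\omega(y)\,g(\tau y)=\sum_{y\in Y}\omega(y)\,g(y).\tag{1}$$

We use two known algorithms. In a digraph, the weight of a cut $(X,Y)$ is the total weight of the arcs from $X$ to $Y$.

**Fact 1** (directed balanced separator [1]) There are an absolute constant $\beta>0$ and a randomized polynomial-time algorithm that, given a digraph on $m\ge2$ vertices with nonnegative arc weights, returns a cut with at least $\beta m$ vertices on each side. With high probability, its weight is $O(\sqrt{\log m})$ times the least weight of a cut with at least $m/3$ vertices on each side.

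**Fact 2** (metric $q$-median [8, 15]) Given $q$ and a finite pseudometric space with weighted points, one can choose at most $q$ points as centers, in polynomial time, so that the weighted sum of distances to the nearest center is within an absolute constant factor of the minimum.

We also need two standard properties of tree layouts.

**Lemma 1** *Let $S\subseteq W\subseteq V$ with $|S|\ge2$. Then $W$ has a cut that is $k$-simple for $H^*$ and has at least $|S|/3$ members of $S$ on each side.*

*Proof:* It suffices to find an edge of the tree of $H^*$ that splits $S$ in this way, and to intersect its cut with $W$. Suppose there is none. Direct each edge toward the side holding more than two thirds of $S$, and consider a sink. It is not a leaf, since $1\le 2|S|/3$. So it has at most three branches, each holding less than a third of $S$, which is impossible. ∎

**Lemma 2** *For every nonempty $B\subseteq V$, the set $V\setminus B$ can be divided into at most $2|B|$ pieces $P$ such that each $H^*[P,V\setminus P]$ has at most $k^2$ distinct rows. For every integer $1\le s\le n$, there is a set $B$ of size $\lceil n/s\rceil$ for which all pieces have fewer than $2s$ vertices.*

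*Proof:* If $|B|=1$, take the single piece $V\setminus B$. Otherwise consider the minimal subtree spanning $B$. Its leaves and branching nodes divide it into $2|B|-3$ paths. Every other leaf hangs off an interior node of one of these paths. Let each piece $P$ consist of the leaves hanging off one path.

The two end edges of that path cut off sets $Y_1,Y_2$ whose union is $V\setminus P$. Each $H^*[P,Y_i]$ has at most $k$ distinct rows, which proves the first claim.

For the second claim, draw the tree in the plane and put every $s$-th leaf of the cyclic order into $B$. The sets $Y_1,Y_2$ are cyclic intervals. So each piece is a union of at most two intervals avoiding $B$, each with fewer than $s$ vertices. ∎

## 3 A Bicriteria Approximation for Minimizing Disagreements

The argument has three steps. First we show that the cost of making a cut $k$-simple can be captured by an ordinary directed cut function, after a constant number of vertices have been guessed (Lemma 3). We then build a tree from the top down, replacing the outside of each part by random representatives. This preserves the expected noise exactly (Lemma 4). Finally we choose a second family of representatives from the bottom up. These define the output, and we charge its mistakes to the first pass (Lemma 7).

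To simplify a cut, we would like to cluster the columns on one side using the rows on the other. But we do not know which rows those are. The next lemma gives a short list of clusterings, one of which is good for any given cut.

**Lemma 3** *Given $W\subseteq V$, one can compute in time $n^{O(k^2\log k)}$ a list $\Pi$ of maps $W\to W$, each taking at most $k$ values, with the following property. Let $\omega$ be positive weights on $W$, and let $R,Y\subseteq W$ be disjoint sets such that $H^*[R,Y]$ has at most $k$ distinct columns. Then some $\pi\in\Pi$ satisfies*

$$\sum_{u\in R,\,v\in Y}\omega(u)\omega(v)\,|G(u,v)-G(u,\pi v)|\ \le\ 68\sum_{u\in R,\,v\in Y}\omega(u)\omega(v)\,\mathrm{err}(u,v).$$

*Proof:* Let $t$ be the least odd integer with $2^t\ge32k$. The list contains one map for each choice of

- centers $p_1,\dots,p_h\in W$, with $1\le h\le k$;
- $t$ witnesses in $W$ for each pair $\{i,j\}$ of indices;
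- a ranking of these pairs.

To compute $\pi v$, hold a contest for each pair $\{i,j\}$. A witness $u$ votes for $i$ or $j$ according to which of $G(u,p_i)$ and $G(u,p_j)$ is closer to $G(u,v)$. Ties go to the smaller index. The index with fewer votes loses the pair. Let $\pi v$ be a center whose highest-ranked loss is as low as possible, where having no loss is best of all.

Now fix $\omega,R,Y$. We may assume that $R$ and $Y$ are nonempty. Put

$$d(v,v')=\sum_{u\in R}\omega(u)|G(u,v)-G(u,v')|,\qquad e(v)=\sum_{u\in R}\omega(u)\,\mathrm{err}(u,v).$$

Group $Y$ by the columns of $H^*[R,Y]$, and let $p_i$ minimize $e$ in the $i$-th group. Rank the pairs so that those with larger $d_{ij}=d(p_i,p_j)$ are higher. Draw the witnesses for $\{i,j\}$ independently from $R$, choosing $u$ with probability

$$\omega(u)\,|G(u,p_i)-G(u,p_j)|\,/\,d_{ij}.$$

If $d_{ij}=0$, choose them arbitrarily.

Take $v$ in group $i$ and let $\delta=d(v,p_i)$. Then $\delta\le e(v)+e(p_i)\le2e(v)$. A witness $u$ that votes for $j$ against $i$ has

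$$|G(u,v)-G(u,p_i)|\ge\tfrac12|G(u,p_i)-G(u,p_j)|.$$

So, when $d_{ij}>0$, each witness votes for $j$ with probability at most $2\delta/d_{ij}$. If $d_{ij}>32\delta$, it follows that

$$d_{ij}\cdot\Pr[i\text{ loses to }j]\ \le\ d_{ij}\,2^t\Big(\frac{2\delta}{d_{ij}}\Big)^{t/2}=\ 8\delta\Big(\frac{8\delta}{d_{ij}}\Big)^{t/2-1}\le\ \frac{32\delta}{2^t}\ \le\ \frac{\delta}{k}.$$

Let $D$ be the largest $d_{ij}$ among the pairs lost by $i$, or 0 if there are none. Summing over $j$ gives $\mathbf E D\le32\delta+\delta$.

Suppose $\pi v=p_j$ with $j\ne i$. The pair $\{i,j\}$ is lost by $i$ or by $j$. By the choice of $j$, in either case it ranks no higher than the highest pair lost by $i$. Thus $d_{ij}\le D$, and

$$\mathbf E\,d(v,\pi v)\le34\delta\le68\,e(v).$$

Multiply by $\omega(v)$ and sum over $Y$. Some choice of witnesses does at least as well as the expectation. ∎

A subproblem of the recursion is described as follows.

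**Definition 3** A *state* is a nonempty set $A\subseteq V$ with a map $\sigma:V\to V$ that fixes each vertex of $A$ and sends $V\setminus A$ into itself. Its *boundary* is $B=\sigma(V\setminus A)$. Each $x\in A\cup B$ has weight $\omega(x)=w(\sigma^{-1}(x))$. The *noise* of the state is

$$N(A)=\sum_{u\in A}\sum_{v\in V}w(u)w(v)\,\mathrm{err}(u,\sigma v)=\sum_{u\in A}\ \sum_{x\in A\cup B}\omega(u)\omega(x)\,\mathrm{err}(u,x).$$

Boundary vertices are original vertices with their original labels. This is why Lemma 1 continues to apply, whatever cuts were chosen earlier.

**Procedure Split$(A,\sigma)$**, for $|A|\ge2$ and $|B|<7k$:

1. If $|B|<6k$, this is a *size step*, and $W=A$. Otherwise it is a *boundary step*, and $W=A\cup B$. Compute the list $\Pi$ for $W$.

2. For each $\pi_1,\pi_2\in\Pi$, form the digraph on $W$ in which the arc $(u,v)$ has weight
$$\omega(u)\omega(v)\Big(\mathbf 1_{u\in A}\,|G(u,v)-G(u,\pi_1v)|+\mathbf 1_{v\in A}\,|G(v,u)-G(v,\pi_2u)|\Big).$$
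   - (a) In a size step, find a cut using Fact 1.
   - (b) In a boundary step, find a lightest cut with at least $|B|/3$ members of $B$ on each side. This takes one minimum cut computation for each division of $B$.

3. Keep the lightest cut $(X_1,X_2)$ found, along with its maps $\pi_1,\pi_2$.

4. For $i=1,2$, let $A_i=A\cap X_i$. Divide $X_{3-i}$ into classes by the value of $\pi_i$, and collapse them using the weights $\omega$. Extend the resulting map $\tau_i$ by the identity, and set $\sigma_i=\tau_i\circ\sigma$.

5. Return those states $(A_i,\sigma_i)$ for which $A_i\neq\emptyset$.

The *column cost* of a returned state is

$$\mathrm{col}(A_i)=\sum_{u\in A_i}\sum_{v\notin A_i}w(u)w(v)\,|G(u,\sigma v)-G(u,\sigma_iv)|.$$

Let $\alpha=O(\sqrt{\log n})$, with $\alpha\ge1$, bound the factor in Fact 1. For the analysis, we pretend that a failed call to Fact 1 is replaced by an optimal balanced cut. If each call is repeated enough times, the real and pretended runs agree with high probability.

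**Lemma 4** *The states returned by Split have the following properties.*

*(a) After a size step, each boundary has fewer than $7k$ vertices and $|A_i|\le(1-\beta)|A|$. After a boundary step, each boundary has fewer than $6k$ vertices.*

*(b) $\mathbf E\sum_iN(A_i)=N(A)$.*

*(c) $\mathbf E\sum_i\mathrm{col}(A_i)\le136\,\alpha\,N(A)$.*

*Proof:* (a) The boundary of $(A_i,\sigma_i)$ consists of $B\setminus X_{3-i}$ and at most $k$ chosen members of $X_{3-i}$. After a size step it has fewer than $6k+k$ vertices. After a boundary step it has fewer than $\frac23\cdot7k+k<6k$. The bound on $|A_i|$ comes from Fact 1.

(b) Fix the cut and the maps $\pi_i$. For each $u\in A_i$, apply (1) with $g=\mathrm{err}(u,\cdot)$. It shows that the expected contribution of $u$ to $N(A_i)$ equals its contribution to $N(A)$.

(c) The weight of a cut $(X_1,X_2)$ in Step 2 is

$$\psi=\sum_{i=1}^2\ \sum_{u\in A\cap X_i}\ \sum_{v\in X_{3-i}}\omega(u)\omega(v)\,|G(u,v)-G(u,\pi_iv)|.$$

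Apply Lemma 1, with $S=A$ in a size step and $S=B$ in a boundary step. It gives a balanced $k$-simple cut $(X_1^*,X_2^*)$ of $W$. For $i=1,2$, apply Lemma 3 with $R=A\cap X_i^*$ and $Y=X_{3-i}^*$. We obtain maps for which this cut has weight at most $68N(A)$. The cut kept in Step 3 therefore has $\psi\le68\alpha N(A)$.

For that cut,

$$\mathrm{col}(A_i)=\sum_{u\in A_i}\sum_{v\in X_{3-i}}\omega(u)\omega(v)\,|G(u,v)-G(u,\tau_iv)|.$$

Fix $u$ and let $g(v)=|G(u,v)-G(u,\pi_iv)|$. Since $v$ and $\tau_iv$ have the same image under $\pi_i$,

$$|G(u,v)-G(u,\tau_iv)|\le g(v)+g(\tau_iv).$$

By (1), the expected total column cost is at most $2\psi$. ∎

We can now give the whole algorithm. A node of the recursion tree is denoted by its set $A$, and its map by $\sigma_A$. A boundary step may produce an only child with the same set, which counts as a different node.

**Algorithm Split&Merge:**

1. Start from $V$ with the identity map. Apply Split recursively until all sets are singletons.

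2. At each non-root node $A$, define a pseudometric on $A$ by
$$d_A(u,u')=\sum_{v\notin A}w(v)\,|G(u,\sigma_Av)-G(u',\sigma_Av)|.$$
Use Fact 2 to choose at most $L=14k^3$ centers. Let $\gamma_Au$ be a center nearest to $u$, and put $\mathrm{row}(A)=\sum_{u\in A}w(u)\,d_A(u,\gamma_Au)$.

3. Define maps $\rho_A^0,\rho_A:A\to A$ at the non-root nodes, from the leaves upward.
   - (a) At a leaf, both maps are the identity.
   - (b) Elsewhere, $\rho_A^0$ is the union of the maps $\rho_{A'}$ of the children $A'$. Give each vertex in the image of $\rho_A^0$ the total weight of its preimage. Divide the image into classes by the value of $\gamma_A$, and collapse them. Let $\rho_A$ be $\rho_A^0$ followed by this collapse.

4. For all siblings $A,A'$ and all $u\in A$, $v\in A'$, output
$$H(u,v)=G(\rho_Au,\ \rho_{A'}v).$$

Every output label is an input label, so $H$ is a graph whenever $G$ is.

**Lemma 5** *With the recursion tree, $H$ is an $L$-hierarchy.*

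*Proof:* Each $\rho_A$ takes at most $L$ values. If $\rho_Au=\rho_Au'$, then $u$ and $u'$ also have the same image at every non-root ancestor of $A$. Hence $H(u,v)=H(u',v)$ for all $v\notin A$. Contracting only children makes the tree binary. ∎

**Lemma 6** *Every non-root node has $\mathrm{row}(A)=O(N(A))$.*

*Proof:* The root performs a size step, so $A\ne V$ and the boundary $B$ is nonempty. By Lemmas 2 and 4(a), $H^*[A,B]$ has at most $2\cdot7k\cdot k^2=L$ distinct rows. Group $A$ by these rows. In each group, take as center a vertex minimizing

$$e(u)=\sum_{v\notin A}w(v)\,\mathrm{err}(u,\sigma_Av).$$

Every $u$ is within distance $2e(u)$ of its center. The optimal $L$-median cost is therefore at most $2N(A)$, and Fact 2 applies. ∎

It remains to bound the mistakes of $H$. Step 3 merges rows that are close on the *representative* columns, whereas mistakes are counted on the true columns. Converting between the two separately at each level would cost an extra logarithm. The next proof converts once on the way down and then undoes the conversion one level at a time.

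**Lemma 7** *Fix the outcome of Steps 1 and 2. Then, with the sum taken over non-root nodes,*

$$\mathbf E\,\mathrm{dist}(G,H)\le2\sum_A\big(\mathrm{col}(A)+\mathrm{row}(A)\big).$$

*Proof:* By (1) and induction from the leaves, every fixed function $g$ satisfies

$$\mathbf E\sum_{u\in A}w(u)\,g(\rho_Au)=\mathbf E\sum_{u\in A}w(u)\,g(\rho^0_Au)=\sum_{u\in A}w(u)\,g(u).\tag{2}$$

For siblings $A,A'$ and vertices $u\in A$, $v\in A'$, define $\Delta(u,v)=|G(u,v)-G(\rho_Au,v)|$. Then

$$|G(u,v)-H(u,v)|\le\Delta(u,v)+|G(\rho_Au,v)-G(\rho_Au,\rho_{A'}v)|.$$

The maps $\rho_A$ and $\rho_{A'}$ are independent. Fix $v$ and $\rho_{A'}$, and sum the last term over $u\in A$ with weights $w(u)$. By (2), the expectation is $\sum_{u\in A}w(u)\Delta(v,u)$. Consequently

$$\mathbf E\,\mathrm{dist}(G,H)\le\mathbf E\sum_{(u,v):\,u\ne v}w(u)w(v)\,\Delta(u,v).\tag{3}$$

Consider one ordered pair $(u,v)$. Let $A_0$ be the lowest node containing both, and let $A_0,A_1,\dots,A_r$ be the path down to the leaf $u$. Put

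$$v_j=\sigma_{A_j}v\quad(0\le j\le r),\qquad u_j=\rho_{A_j}u\quad(1\le j\le r).$$

Thus $v_0=v$ and $u_r=u$. We walk from the entry $(u,v)$ of $G$ to the entry $(u_1,v)$ as follows:

$$(u,v_0)\to(u,v_1)\to\dots\to(u,v_r)=(u_r,v_r),$$

$$(u_r,v_r)\to(u_r,v_{r-1})\to(u_{r-1},v_{r-1})\to\dots\to(u_1,v_1)\to(u_1,v_0).$$

The total change of label along the walk is at least $\Delta(u,v)$. We assign each move to a node. A non-root node $A$ appears as some $A_j$ with $j\ge1$ exactly when $u\in A$ and $v\notin A$. Summing over these pairs with weights $w(u)w(v)$, it is charged for three kinds of moves.

- The moves $(u,v_{j-1})\to(u,v_j)$ cost $\mathrm{col}(A)$, by definition.

- The moves $(u_j,v_j)\to(u_j,v_{j-1})$ give the same sum with $\rho_Au$ in place of $u$. By (2), their expected cost is $\mathrm{col}(A)$.

- The moves $(u_{j+1},v_j)\to(u_j,v_j)$ occur when $A$ is not a leaf, and cost $\sum_{u\in A}w(u)\,d_A(\rho_A^0u,\rho_Au)$. The vertices $\rho^0_Au$ and $\rho_Au$ have the same center under $\gamma_A$. By the triangle inequality and (2) with $g(x)=d_A(x,\gamma_Ax)$, the expected cost is at most $2\,\mathrm{row}(A)$.

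Substituting these bounds into (3) proves the lemma. ∎

**Theorem 8** *Given a labeling $G$ with vertex weights and an integer $k\ge2$, a randomized algorithm finds a $14k^3$-hierarchy $H$ such that, with high probability,*

$$\mathrm{dist}(G,H)=O(\log^{3/2}n)\cdot\mathrm{OPT},$$

*where OPT is the distance from $G$ to the labelings of width at most $k$. The hidden constant is absolute. The time is $n^{O(k^2\log k)}$ times a polynomial in the input size. If $G$ is a graph, then so is $H$.*

*Proof:* By Lemma 4(a), no two boundary steps are consecutive, and each size step shrinks the set by a constant factor. The recursion tree therefore has $O(n)$ nodes and depth $O(\log n)$. Together with Lemma 3, this gives the running time.

The root has noise $2\,\mathrm{OPT}$. By Lemma 4(b), the expected total noise at any one depth is at most $2\,\mathrm{OPT}$. Hence

$$\mathbf E\sum_AN(A)=O(\log n)\cdot\mathrm{OPT}.$$

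Lemmas 4(c), 6 and 7 now give $\mathbf E\,\mathrm{dist}(G,H)=O(\alpha\log n)\cdot\mathrm{OPT}$. By Markov's inequality, a run achieves this bound, up to a constant factor, with constant probability. We make $n$ runs and keep the best. ∎

## 4 An Error Bound Independent of $n$

When the optimal error rate is $\nu$, we can afford to identify vertices whose rows differ in about $\nu n$ places. This leaves only $O(k^2/\nu)$ weighted vertices, and we apply Theorem 8 to those.

**Theorem 9** *Let $G$ have unit weights and labels in $[0,1]$, and let $\mathrm{OPT}=\nu n^2>0$. Within the time bound of Theorem 8, and without knowing $\nu$, a randomized algorithm finds a $14k^3$-hierarchy $H$ such that, with high probability,*

$$\mathrm{dist}(G,H)=O\big(\log^{3/2}(k/\nu)\big)\cdot\mathrm{OPT}.$$

*If $G$ is a graph, then so is $H$.*

*Proof:* One candidate is the output of Theorem 8, which suffices if $\nu<1/n$. So assume $\nu\ge1/n$. Clipping $H^*$ to $[0,1]$ increases neither its width nor its distance from $G$, so we may assume that its labels lie in this interval.

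Let $d(u,u')=\sum_x|G(u,x)-G(u',x)|$ and $e(u)=\sum_x\mathrm{err}(u,x)$. Apply Lemma 2 with $s=\lceil\nu n\rceil\le2\nu n$. Group the vertices of each piece $P$ by their rows in $H^*[P,V\setminus P]$, and make each vertex of $B$ a group by itself. The number of groups is

$$q\le3k^2\lceil n/s\rceil\le6k^2/\nu.$$

Within a group, $d(u,u')\le e(u)+e(u')+2s$. Choosing in each group a center that minimizes $e$ gives a $q$-median solution of cost at most $4\,\mathrm{OPT}+2sn\le8\,\mathrm{OPT}$.

The algorithm tries every $q\le n$. For the value above, Fact 2 returns clusters $V_1,V_2,\dots$, at most $q$ of them, of total cost $M=O(\mathrm{OPT})$. Choose independent uniform vertices $r_i,r_i'\in V_i$ for each $i$. Let $\hat G$ have label $G(r_i,r_j)$ between $V_i$ and $V_j$, and label $G(r_i,r_i')$ inside $V_i$.

For distinct $u\in V_i$ and $v\in V_j$, including the case $i=j$, the label $\hat G(u,v)$ is distributed as $G(x,y)$ for independent uniform $x\in V_i$ and $y\in V_j$. We have

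$$|G(u,v)-G(x,y)|\le|G(u,v)-G(x,v)|+|G(x,v)-G(x,y)|.$$

Sum over all ordered pairs. Each term on the right contributes, in expectation, at most

$$\mathbf E\sum_i\sum_{u\in V_i}d(u,r_i)\le2M.$$

Hence $\mathbf E\,\mathrm{dist}(G,\hat G)\le2M$.

Let $G'$ be the restriction of $G$ to the vertices $r_i$, with weights $|V_i|$. Its expected weighted distance from the corresponding restriction of $H^*$ is at most OPT. By Markov's inequality, with probability at least $1/2$ both this distance and $\mathrm{dist}(G,\hat G)$ are $O(\mathrm{OPT})$. In that case Theorem 8, repeated if necessary, gives a hierarchy $H'$ with

$$\mathrm{dist}(G',H')=O\big(\log^{3/2}(k/\nu)\big)\cdot\mathrm{OPT}.$$

If there is only one cluster, we simply take $H'=G'$.

Replace each leaf $r_i$ by any binary tree on $V_i$. Use the labels of $H'$ between clusters and those of $\hat G$ within clusters. Each new node has only one distinct row toward the outside. So the result $H$ is a $14k^3$-hierarchy, and $\mathrm{dist}(\hat G,H)=\mathrm{dist}(G',H')$. The triangle inequality gives the bound. We repeat the construction $n$ times and keep the best candidate. ∎

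## 5 Partition Problems on Noisy Graphs

The decomposition lets us solve problems on the repaired graph and transfer the answers to the input. This is the approach that Demaine et al. [12] call structural rounding.

A *$t$-partition problem* asks for a coloring of $V$ with $t$ colors, possibly with prescribed class sizes, that minimizes or maximizes a sum over pairs. Each pair contributes a number in $[0,1]$ determined by its label and the colors of its ends. Examples are maximum cut, minimum bisection, and densest subgraph of a given size.

**Corollary 10** *Fix $k$ and $t$. On a graph at distance $\mathrm{OPT}=\nu n^2>0$ from width $k$, every $t$-partition problem can be solved in randomized polynomial time, with high probability, within additive error $O(\log^{3/2}(k/\nu))\cdot\mathrm{OPT}$.*

*Proof:* Compute $H$ by Theorem 9. We solve the problem exactly on $H$ by the usual dynamic program (compare [11, 13]). At a node $A$, record how many vertices of each color have each of the at most $L$ rows of $H[A,V\setminus A]$. There are at most $(n+1)^{tL}$ records. The records of two siblings determine both the value of the pairs between them and the record of their parent.

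The value of any coloring differs between $G$ and $H$ by at most $\mathrm{dist}(G,H)$. An optimum for $H$ is therefore within $2\,\mathrm{dist}(G,H)$ of optimal for $G$. ∎

## 6 Random Noise

For a clustering whose labels are flipped independently at a constant rate below $1/2$, [5] finds a clustering within $\tilde O(n^{3/2})$ mistakes of the original. We obtain the same bound for every graph of bounded width. The first step is standard spectral denoising, as in Chatterjee [9]. It leaves errors with no useful independence, and Theorem 8 then restores bounded width.

**Theorem 11** *Let $H_0$ be a graph of width at most $k$, for fixed $k$. Let $G$ be obtained by flipping each pair independently with a known probability $\eta<1/2$. A randomized polynomial-time algorithm finds a graph $H$ with a $14k^3$-hierarchy such that, with high probability,*

$$\mathrm{dist}(H,H_0)=O\Big(\frac{\sqrt k\;n^{3/2}\log^{5/2}n}{1-2\eta}\Big).$$

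*Proof:* Write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Apply Lemma 1 recursively to $H_0$, always splitting a set evenly. The symmetric matrix of pairs crossing the cut of an $m$-vertex set has rank at most $2k$ and Frobenius norm at most $m$. Its nuclear norm is thus at most $\sqrt{2k}\,m$. Summing over the $O(\log n)$ levels gives

$$\|H_0\|_*=O(\sqrt k\,n\log n).$$

Let $Y(u,v)=(G(u,v)-\eta)/(1-2\eta)$ for $u\ne v$, with zero diagonal. The entries of $Y-H_0$ above the diagonal are independent, have mean zero, and are bounded by $1/(1-2\eta)$. By the standard norm bound for such matrices [14], with high probability

$$\|Y-H_0\|\le\lambda:=C\sqrt n/(1-2\eta)$$

for an absolute constant $C$.

Obtain $Z$ by moving each eigenvalue of $Y$ toward zero by $\lambda$, stopping at zero. Then $\|Z-H_0\|\le2\lambda$, and Weyl's inequality gives $\|Z\|_*\le\|H_0\|_*$. Therefore

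$$\|Z-H_0\|_F^2\le\|Z-H_0\|\cdot\|Z-H_0\|_*\le4\lambda\|H_0\|_*.$$

Round each off-diagonal entry of $Z$ to the nearer of 0 and 1. Every wrongly rounded entry contributes at least $1/4$ to the left side. The resulting graph is therefore within $O(\lambda\sqrt k\,n\log n)$ of $H_0$. Apply Theorem 8 to it and use the triangle inequality. ∎

## 7 Open Problems and Concluding Remarks

We have shown that a graph close to one of bounded clique-width can be repaired in randomized polynomial time, with a polylogarithmic loss in the number of changes and a bounded increase in width.

We have not obtained a constant factor, which is known for clusterings and for treewidth. One logarithm in our bound comes from charging the same noise at every level, and the remaining $\sqrt{\log n}$ comes from Fact 1. We know of no obstacle to a factor that depends only on $k$.

A second question is whether the increase in width can be avoided. For instance, is there a polylogarithmic approximation for editing to rank-width at most $r$ whose output has rank-width at most $r$? Even $O(r)$ would be interesting.

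Finally, the exponent of our running time depends on $k$, because Lemma 3 enumerates centers and witnesses. Uniform sampling does not replace this enumeration, since an essential center may be the only vertex of its kind. An algorithm running in time $f(k)\,n^{O(1)}$ would need another way to find such vertices.
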